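\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[The lattice obstruction to the CLT over convex sets]{The lattice obstruction to the high dimensional Central Limit Theorem over convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when a lattice of growing dimension can carry a distribution that is asymptotically standard Gaussian, uniformly over convex sets. For a lattice $\Lambda\subset\R^d$, let $\log\ell_1,\dots,\log\ell_d$ be the slopes of its canonical polygon, and put $H=(\sum_j\ell_j^4)^{1/2}$. Every distribution on a translate of $n^{-1/2}\Lambda$ is at convex distance at least $c\min\{1,H/n\}$ from $N(0,I_d)$, and some distribution on that translate is at distance at most $C\sqrt{H/n}$. The constants are absolute. Hence $H=o(n)$ is necessary for the Central Limit Theorem (CLT) over convex sets for independent isotropic summands in $\Lambda$, and no stronger condition follows from the support of the sum alone. On cubic lattices this improves the condition of Choudhury and Das by a factor $d$. If $\max_j\ell_j\le c/(\log(2d)\sqrt{\log n})$, the condition is also sufficient for iid discrete Gaussian summands. These summands satisfy the CLT over half spaces and Euclidean balls however fast $d\ge3$ grows.
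\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A sum of lattice random variables stays on a lattice, and this limits the accuracy of its Gaussian approximation. On the real line the effect has been understood since \citet{esseen}. A lattice of span $h$ contributes an error of order $h/\sqrt n$, which disappears as $n$ grows. When the dimension $d$ grows with $n$, the lattice can prevent convergence altogether. This leads to the following question.
\begin{center}
``\textit{How fine must a lattice be to carry a distribution that\\ convex sets cannot tell apart from the Gaussian?}''
\end{center}

Let $X_1,\dots,X_n$ be centered random vectors in $\R^d$. The dimension, the distributions and the lattices below may all change with $n$. Put $T_n=n^{-1/2}\sum_{i=1}^nX_i$, and suppose that $\Sigma=\Var(T_n)$ is invertible. Let $Z$ have the standard Gaussian law $\gamma_d$. For a class $\A$ of Borel sets, write
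\[
\rho_{n,\A}=\sup_{K\in\A}\big|\PP(T_n\in K)-\PP(\Sigma^{1/2}Z\in K)\big|.
\]
The CLT over $\A$ is the statement that $\rho_{n,\A}\to0$. We consider the half spaces $\A^{hs}$, the Euclidean balls $\A^{ball}$ and the Borel convex sets $\A^{con}$. For any random vector $W$, its \emph{convex distance} from $\gamma_d$ is
\[
\rho(W)=\sup_{K\in\A^{con}}|\PP(W\in K)-\gamma_d(K)|.
\]
The Euclidean, operator and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_{\HS}$. The letters $c,C$ denote positive absolute constants, which may change from line to line, and $\asymp$ denotes equality up to such constants.

For iid summands with $\Sigma=I_d$ and bounded coordinate fourth moments, the bound of \citet{bentkus} gives the CLT over $\A^{con}$ when $d=o(n^{2/7})$. \citet{fk} extended the range to $n^{2/5}$, up to logarithms. \citet{cd} showed that $d=o(\sqrt n)$ can be necessary even for half spaces, and they conjectured that $d=o(n^{2/5})$ can be necessary for convex sets. The worst case has since been settled. \citet{ling} removed the factor $d^{1/4}$ from Bentkus's bound, and \citet{zha} proved the sharp bound $C(\E\|X_1\|^4/n)^{1/2}$, which disproves the conjecture. These results concern the least favorable law in a moment class. They do not say what a given lattice forces on every law that it carries.

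Theorem 4.1 of \citet{cd} rests on an argument of the latter kind. If two convex sets $K_1\subset K_2$ contain the same points of the support of $W$, then
\begin{equation}\label{eq:shell}
2\rho(W)\ge\gamma_d(K_2\setminus K_1).
\end{equation}
For summands in $h\mathbb Z^d$, they place such an empty shell between two random polytopes, using the construction of \citet{nazarov} and \citet{bentkus}. When it is thin, its Gaussian measure has order $hd^{-1/4}n^{-1/2}$. The resulting necessary condition is $h^2/\sqrt d=o(n)$, which becomes $d=o(n^{2/5})$ for their choice $h\asymp d^{3/2}$. Other recent lattice lower bounds use one dimensional projections; see \citet[Theorem 1.4(ii)]{zha} and \citet[Lemma 9.1]{zhb}. \citet{zhai} used the full cubic lattice to obtain a lower bound in Wasserstein distance.

In this paper we find the strongest necessary condition that an argument based on the support can give, for every lattice. Let $\Lambda\subset\R^d$ be a lattice of full rank. For each sublattice $M$, plot the point $(\operatorname{rank}M,\log\det M)$, where $\det M$ is the covolume of $M$ in its span and $\det\{0\}=1$. The lower convex envelope of these points is the \emph{canonical polygon} of \citet{stuhler} and \citet{grayson}. Write $\log\ell_j$ for its slope on $[j-1,j]$, so that $\ell_1\le\dots\le\ell_d$ and $\prod_j\ell_j=\det\Lambda$. For $h_1\mathbb Z\times\dots\times h_d\mathbb Z$, the $\ell_j$ are the spans $h_j$ in increasing order. Define
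\[
H(\Lambda)=\Big(\sum_{j=1}^d\ell_j^4\Big)^{1/2}.
\]
Our main result is that, for all $d$, $n$, $\Lambda$ and $a\in\R^d$,
\begin{equation}\label{eq:main}
c\min\Big\{1,\frac{H(\Lambda)}n\Big\}\ \le\ \inf_{W\in a+n^{-1/2}\Lambda}\rho(W)\ \le\ C\sqrt{\frac{H(\Lambda)}n},
\end{equation}
where the infimum is over all random vectors with values in $a+n^{-1/2}\Lambda$. Thus the infimum tends to zero if and only if $\sum_j\ell_j^4=o(n^2)$. For $h\mathbb Z^d$ this reads $h^2\sqrt d=o(n)$, which is stronger by a factor $d$ than the condition of \citet{cd}.

The vector that gives the upper bound in \eqref{eq:main} need not be a sum of iid terms. We show that the same threshold holds for iid discrete Gaussian summands whenever $\ell_d\le c/(\log(2d)\sqrt{\log n})$. For these summands, half spaces and balls impose no restriction on the growth of $d\ge3$.

Section \ref{sec:vor} introduces an auxiliary invariant $\tau(\Lambda)$. Section \ref{sec:con} proves \eqref{eq:main} with $\tau$ in place of $H$, and Section \ref{sec:can} shows that $\tau\asymp H$. Section \ref{sec:sum} treats iid sums. Section \ref{sec:dis} contains examples and the questions that remain.

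\section{Voronoi Cells}\label{sec:vor}

In this section we choose a Euclidean structure adapted to $\Lambda$, which will serve for both bounds. Following the usage of quantization theory (cf. \citealp{gs}), call a square integrable random vector $U$ a \emph{dither} for $\Lambda$ if $U\bmod\Lambda$ is uniform on $\R^d/\Lambda$. Put
\[
\tau(\Lambda)=\inf\big\{\|\E UU^\top\|_{\HS}:\ U\text{ is a dither for }\Lambda\big\}.
\]
For an invertible matrix $S$, the dithers for $S\Lambda$ are exactly the vectors $SU$ with $U$ a dither for $\Lambda$. Hence
\begin{equation}\label{eq:scale}
\tau(S\Lambda)\le\|S\|_{op}^2\,\tau(\Lambda),\qquad \tau(s\Lambda)=s^2\tau(\Lambda)\quad(s>0).
\end{equation}
A dither has a density bounded by $1/\det\Lambda$, so its differential entropy is at least $\log\det\Lambda$. The centered Gaussian maximizes entropy for a given second moment matrix. Therefore
\begin{equation}\label{eq:entropy}
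\det(\E UU^\top)\ge(2\pi e)^{-d}(\det\Lambda)^2.
\end{equation}

The next lemma identifies an optimal dither. It is in the spirit of the theorem of \citet{zf} that the Voronoi cell of an optimal lattice quantizer has scalar covariance.

\begin{lemma}\label{lem:vor}
Write $\tau=\tau(\Lambda)$. There is a positive definite matrix $A$ with $\|A\|_{\HS}=\tau$ such that the form $q(x)=x^\top Ax$ has the following properties.
\begin{enumerate}
\item[(a)] Every dither $U$ satisfies $\E q(U)\ge\tau^2$.
\item[(b)] The uniform distribution on the Voronoi cell
\[
V=\{x:\ q(x)\le q(x+z)\text{ for all }z\in\Lambda\}
\]
has covariance matrix $A$.
\end{enumerate}
\end{lemma}

Proof: A mixture of dithers is a dither, so their second moment matrices form a convex set. Let $A$ be the element of least Hilbert--Schmidt norm in its closure. It is positive definite by \eqref{eq:entropy}. Minimality gives $\tr(A(B-A))\ge0$ for every $B$ in the set, which is (a).

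The cell $V$ is a symmetric convex polytope whose $\Lambda$-translates tile $\R^d$. Choose dithers $U_k$ with $\E U_kU_k^\top\to A$, and write $U_k=U_k'+z_k$ with $U_k'\in V$ and $z_k\in\Lambda$. Then $U_k'$ is uniform on $V$ and is itself a dither. The excess $\xi_k=q(U_k)-q(U_k')$ is nonnegative, and (a) gives
\[
\E\xi_k\le\E q(U_k)-\tau^2\longrightarrow0.
\]
The function $g(x)=\min_{z\in\Lambda\setminus\{0\}}q(x+z)-q(x)$ is positive on the interior of $V$, and $\xi_k\ge g(U_k')$ when $z_k\ne0$. Thus, for every $\epsilon>0$,
\[
\PP(z_k\ne0)\le\PP(g(U_1')\le\epsilon)+\E\xi_k/\epsilon,
\]
and so $\PP(z_k\ne0)\to0$. It follows that
\[
\E[q(U_k)+q(U_k');\,z_k\ne0]\le\E\xi_k+2\,\PP(z_k\ne0)\max_Vq\longrightarrow0.
\]
Since $A$ is positive definite, $\E\|U_k-U_k'\|^2\to0$. This proves (b).\hfill$\square$

\medskip
We also need to know that a small log-concave perturbation barely changes a Gaussian vector. If a real random variable $\xi$ has a symmetric log-concave density and variance $\sigma^2$, then $\E\xi^{2k}\le(2k)!\,(\sigma^2/2)^k$ for every integer $k\ge1$ \citep{borell}. In particular,
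\begin{equation}\label{eq:borell}
\E\xi^4\le6\sigma^4,\qquad\text{and}\qquad\E e^{\xi}\le1+\sigma^2\ \text{ if }\sigma^2\le1.
\end{equation}
Recall that log-concavity is preserved by linear images and independent sums. Write $e_y(x)=\exp(\langle x,y\rangle-\|y\|^2/2)$. The proof below is a truncated second moment argument, as in \citet{is}.

\begin{lemma}\label{lem:tv}
Let $Y$ have a symmetric log-concave density on $\R^d$ with covariance $B$, and put $s=\|B\|_{\HS}$. Let $\epsilon\in[0,1]$, and let $\nu$ be a measure such that $|\int e_y\,d\nu-1|\le\epsilon$ for every $y\in\R^d$. Then
\[
\int|\E e_Y(x)-1|\,\nu(dx)\le5(s+\sqrt\epsilon).
\]
In particular, if $Y$ is independent of $Z$, then for every Borel set $F$,
\begin{equation}\label{eq:tv}
|\PP(Z+Y\in F)-\gamma_d(F)|\le3s.
\end{equation}
\end{lemma}

Proof: Let $\Omega=\{y:y^\top By\le1\}$ and $p=\PP(Y\notin\Omega)$. Markov's inequality gives $p\le\min\{1,s^2\}\le s$. Put $R(x)=\E[e_Y(x);Y\in\Omega]$, and let $Y'$ be an independent copy of $Y$. We use the identity $e_ye_{y'}=e^{\langle y,y'\rangle}e_{y+y'}$, and then apply \eqref{eq:borell} conditionally on $Y'$. This gives
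\[
\int R^2d\nu\le(1+\epsilon)\,\E[e^{\langle Y,Y'\rangle};Y'\in\Omega]\le(1+\epsilon)(1+s^2).
\]
Also $\int R\,d\nu\ge(1-\epsilon)(1-p)$ and $\nu(\R^d)\le1+\epsilon\le2$. Hence
\[
\int(R-1)^2d\nu\le4\epsilon+2s^2+2p\le4(\epsilon+s^2),
\]
and $\int|R-1|\,d\nu\le3(s+\sqrt\epsilon)$ by the Cauchy--Schwarz inequality. The nonnegative function $\E e_Y-R$ has integral at most $2p\le2s$. This proves the first claim. For the second, take $\nu=\gamma_d$ and $\epsilon=0$, and note that $\E e_Y$ is the density of $Z+Y$ with respect to $\gamma_d$.\hfill$\square$

\section{Convex Sets}\label{sec:con}

In this section we prove both bounds in terms of $\tau=\tau(\Lambda)$. The objects $A$, $q$ and $V$ are those of Lemma \ref{lem:vor}.

Our empty shell is the region between an ellipsoid and the convex hull of its lattice points. In fixed dimension, such regions appear in the discrepancy bound of \citet{schmidt} and in the work of \citet{bl} on integer hulls of balls. The choice of the form $q$ is what yields an absolute constant for every lattice.

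\begin{theorem}\label{thm:lower}
For every lattice $\Lambda\subset\R^d$ and every $a\in\R^d$, there is a centered ellipsoid $\mathcal E$ such that
\[
\gamma_d\big(\mathcal E\setminus\conv(\mathcal E\cap(a+\Lambda))\big)\ge c\min\{1,\tau(\Lambda)\}.
\]
Consequently, every random vector $W$ in $a+\Lambda$ has $\rho(W)\ge(c/2)\min\{1,\tau(\Lambda)\}$.
\end{theorem}

Proof: The second claim follows from the first and \eqref{eq:shell}. Suppose first that $\tau\le\tau_0:=1/288$. Define
\[
\mathcal E_t=\{q\le t\},\qquad P_t=\conv(\mathcal E_t\cap(a+\Lambda)),\qquad\delta(x)=\min_{z\in a+\Lambda}q(x-z).
\]
If $x\in P_t$, write it as a convex combination $\sum_i\lambda_iz_i$ of points of $\mathcal E_t\cap(a+\Lambda)$. The variance identity, which also underlies dual quantization \citep{pw}, gives
\[
t\ge\sum_i\lambda_iq(z_i)=q(x)+\sum_i\lambda_iq(z_i-x)\ge q(x)+\delta(x).
\]
Therefore
\begin{equation}\label{eq:gap}
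\gamma_d(\mathcal E_t\setminus P_t)\ge\PP\big(q(Z)\le t<q(Z)+\delta(Z)\big).
\end{equation}

Let $U$ be uniform on $V$ and independent of $Z$. By Lemma \ref{lem:vor}(b), $\E q(U)=\tau^2$. Applying \eqref{eq:borell} to each coordinate of $A^{1/2}U$, and then the triangle inequality in $L^2$, we get $\E q(U)^2\le6\tau^4$. The Paley--Zygmund inequality now yields $\PP(q(U)\ge\tau^2/2)\ge1/24$. Since $Z+U-a$ is a dither, $\delta(Z+U)$ has the same law as $q(U)$. By \eqref{eq:tv},
\[
\PP(\delta(Z)\ge\tau^2/2)\ge\frac1{24}-3\tau\ge\frac1{32}.
\]
Next, $q(Z)$ has mean $\tr A$ and variance $2\tau^2$, so $\PP(|q(Z)-\tr A|>14\tau)\le1/96$. Thus, with probability at least $1/48$, the random interval $[q(Z),q(Z)+\delta(Z))$ covers a part of length at least $\tau^2/2$ of the fixed interval $J=[\tr A-14\tau,\tr A+15\tau]$. Integrating \eqref{eq:gap} gives
\[
\int_J\gamma_d(\mathcal E_t\setminus P_t)\,dt\ge\frac{\tau^2}{96}.
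\]
As $J$ has length $29\tau$, some $t$ satisfies $\gamma_d(\mathcal E_t\setminus P_t)\ge\tau/3000$.

If $\tau>\tau_0$, let $m$ be the least positive integer with $\tau/m^2\le\tau_0$. Then $\tau(\Lambda/m)\in[\tau_0/4,\tau_0]$. Apply the first case to $\Lambda/m$. Since $a+\Lambda\subset a+\Lambda/m$, the same ellipsoid gives a shell for $a+\Lambda$ of measure at least $\tau_0/12000$.\hfill$\square$

\medskip
For the converse we use the upper bound in the theorem of \citet{nazarov}. It states that, for every positive definite $A$, every nonempty closed convex set $Q$ and every $t>0$,
\begin{equation}\label{eq:naz}
\PP\big(0<\operatorname{dist}(A^{-1/2}Z,Q)\le t\big)\le Ct\,\|A\|_{\HS}^{1/2}.
\end{equation}
We round $Z$ to the lattice after adding a dither. The rounded vector is then the midpoint of two vectors, each of which is $Z$ plus independent noise. A midpoint decomposition of this kind is used for two blocks of a Rademacher sum in \citet[Proposition 2.4]{zha}.

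\begin{theorem}\label{thm:upper}
For every lattice $\Lambda\subset\R^d$ and every $a\in\R^d$, there is a random vector $W$ in $a+\Lambda$ with $\rho(W)\le C\sqrt{\tau(\Lambda)}$.
\end{theorem}

Proof: Let $U_1$ be uniform on $V$ and independent of $Z$. Let $U_2$ be the almost surely unique point of $V$ for which
\begin{equation}\label{eq:W}
W:=Z+U_1+U_2\in a+\Lambda.
\end{equation}
Conditionally on $Z$, the vector $a-Z-U_1$ is a dither, and $U_2$ is its representative in $V$. Hence $U_2$ is also uniform on $V$ and independent of $Z$, although the pair $(U_1,U_2)$ depends on $Z$.

We may assume that $\tau\le1$. Let $K$ be a nonempty Borel convex set. We claim that
\begin{equation}\label{eq:enter}
\PP(Z\notin K,\ Z+D\in K)\le C\sqrt\tau\qquad\text{for }D\in\{2U_1,\,2U_2,\,U_1+U_2\}.
\end{equation}
Let $r(z)=\inf_{x\in K}\|A^{-1/2}(x-z)\|$. For $z\notin\overline K$, let $p(z)\in\overline K$ attain this infimum, and put $w(z)=A^{-1}(p(z)-z)/r(z)$. Then $w(z)^\top Aw(z)=1$, and convexity gives
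\[
\langle x-z,w(z)\rangle\ge r(z)\qquad\text{for all }x\in K.
\]
Each $U_i$ has conditional second moment matrix $A$ given $Z$. So, on $\{Z\notin\overline K\}$, we have $\E[\langle D,w(Z)\rangle^2\mid Z]\le4$ for all three choices of $D$. The boundary of $K$ is a Gaussian null set. By Markov's inequality and \eqref{eq:naz} with $Q=A^{-1/2}\overline K$, the probability in \eqref{eq:enter} is at most
\[
\E\big[\min\{1,4/r(Z)^2\};\,r(Z)>0\big]=\int_0^1\PP\big(0<r(Z)\le2u^{-1/2}\big)\,du\le C\sqrt\tau.
\]
This proves the claim.

Taking $D=U_1+U_2$ gives $\PP(W\in K)-\gamma_d(K)\le C\sqrt\tau$. For the other direction, put $Y_i=Z+2U_i$, so that $W=(Y_1+Y_2)/2$. If $W\notin K$, then one of $Y_1,Y_2$ lies outside $K$. Hence
\begin{align*}
\gamma_d(K)-\PP(W\in K)&\le\sum_{i=1}^2\PP(Z\in K,\ Y_i\notin K)\\
&=\sum_{i=1}^2\Big\{\PP(Z\notin K,\ Y_i\in K)+\gamma_d(K)-\PP(Y_i\in K)\Big\}.
\end{align*}
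By \eqref{eq:enter} and \eqref{eq:tv}, the last expression is at most $C\sqrt\tau+24\tau$. Since $\tau\le1$, the theorem follows.\hfill$\square$

\section{Canonical Polygons}\label{sec:can}

In this section we compute $\tau(\Lambda)$ up to absolute constants. A sublattice $M$ is \emph{primitive} if $M=\Lambda\cap\operatorname{span}M$. In that case $\Lambda/M$ denotes the orthogonal projection of $\Lambda$ onto $M^\perp$, which is a lattice of covolume $\det\Lambda/\det M$. A lattice is \emph{stable} if it has covolume one and all its sublattices have covolume at least one. We use two known results.
\begin{enumerate}
\item[(i)] The vertices of the canonical polygon correspond to a chain $\{0\}=\Lambda_0\subset\dots\subset\Lambda_m=\Lambda$ of primitive sublattices. If the edge from $\Lambda_{i-1}$ to $\Lambda_i$ has slope $\log\ell$, then $\ell^{-1}(\Lambda_i/\Lambda_{i-1})$ is stable. See \citet{grayson} or \citet[Section 2]{rs}.
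\item[(ii)] There is an absolute constant $L$ such that $\det\Var(U)\le L^{2d}$ whenever $U$ is uniform on a convex body of volume one in $\R^d$. This is the slicing theorem of \citet{kl}.
\end{enumerate}
\citet{rs} and \citet{dadush} compared the squared covering radius with $\sum_j\ell_j^2$. The next theorem is a Hilbert--Schmidt counterpart of their comparison. Its upper bound adapts the extremal argument over stable lattices in \citet{rs}.

\begin{theorem}\label{thm:slopes}
Every lattice $\Lambda\subset\R^d$ satisfies
\[
(2\pi e)^{-1}H(\Lambda)\le\tau(\Lambda)\le L^2H(\Lambda).
\]
\end{theorem}

Proof: Let $U$ be uniform on $V$, and let $a_1\le\dots\le a_d$ be the eigenvalues of $A$. Suppose that $\Lambda_i$ has rank $k<d$. The projection of $U$ onto $\Lambda_i^\perp$ is a dither for $\Lambda/\Lambda_i$, a lattice of covolume $\prod_{j>k}\ell_j$. By interlacing, the covariance of this projection has determinant at most $\prod_{j>k}a_j$. So \eqref{eq:entropy} gives
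\[
\sum_{j>k}\log a_j\ge\sum_{j>k}\log\frac{\ell_j^2}{2\pi e}.
\]
The left side is concave in $k$, and the right side is affine between consecutive vertices. Both vanish at $k=d$. Hence the inequality holds for all $0\le k\le d$. This is a weak majorization, and the increasing convex function $x\mapsto e^{2x}$ turns it into $\sum_ja_j^2\ge(2\pi e)^{-2}\sum_j\ell_j^4$. The lower bound follows.

For the upper bound, let $M$ be a primitive sublattice with $0<\operatorname{rank}M<d$. Let $V'$ and $V''$ be the cells given by Lemma \ref{lem:vor} for $M$ and $\Lambda/M$. The $\Lambda$-translates of $V'\times V''$ tile $\R^d$. The uniform distribution on this product is therefore a dither, and its second moment matrix is block diagonal. Thus
\begin{equation}\label{eq:sub}
\tau(\Lambda)^2\le\tau(M)^2+\tau(\Lambda/M)^2.
\end{equation}
By (i), \eqref{eq:scale} and \eqref{eq:sub}, it is enough to prove that $\tau(\Lambda)^2\le L^4d$ for every stable lattice of rank $d$.

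We argue by induction on $d$. The stable lattices form a closed set and have no nonzero vector shorter than one, so they form a compact set by Mahler's criterion. By \eqref{eq:scale}, $\tau$ is continuous. We may therefore take $\Lambda$ to maximize $\tau$ among stable lattices of rank $d$.

Suppose first that some sublattice $M$ with $0<\operatorname{rank}M<d$ has covolume one. Then $M$ is primitive, and both $M$ and $\Lambda/M$ are stable. The claim follows from \eqref{eq:sub} and the induction hypothesis.

Suppose next that there is no such sublattice; this includes the case $d=1$. The covolumes of sublattices of rank $k$ are lengths of vectors in the lattice $\bigwedge^k\Lambda$. For $0<k<d$ they are therefore bounded away from one. Hence $S\Lambda$ is stable for every $S$ of determinant one that is close enough to $I_d$. Put $g=(\det A)^{1/d}$ and $S=(A/g)^{t/2}$, with $t\in(0,1)$ small. If $B$ is the second moment matrix of a dither for $\Lambda$, then Lemma \ref{lem:vor}(a) gives
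\[
\tau^2\le\tr(AB)=\tr(g^tA^{1-t}\,SBS)\le\|g^tA^{1-t}\|_{\HS}\,\|SBS\|_{\HS}.
\]
The infimum of the last factor over $B$ is $\tau(S\Lambda)$, which is at most $\tau$ by maximality. Hence, by H\"older's inequality,
\[
\tau^2\le\|g^tA^{1-t}\|_{\HS}^2=\sum_j(a_j^2)^{1-t}(g^2)^t\le\tau^{2(1-t)}(dg^2)^t.
\]
So $\tau^2\le dg^2$. The cell $V$ has volume one, and (ii) gives $g\le L^2$. This completes the induction.\hfill$\square$

\begin{corollary}\label{cor:main}
The bounds \eqref{eq:main} hold for all $d$, $n$, $\Lambda$ and $a$. Moreover, let each of the centered vectors $X_1,\dots,X_n$ take its values in a translate of $\Lambda$, and let $\Sigma=\Var(T_n)$ be invertible. Then, whether or not the $X_i$ are independent,
\[
\rho_{n,\A^{con}}\ge c\min\{1,H(\Sigma^{-1/2}\Lambda)/n\}.
\]
\end{corollary}

Proof: Apply Theorems \ref{thm:lower} and \ref{thm:upper} to $n^{-1/2}\Lambda$, and use $\tau(n^{-1/2}\Lambda)=\tau(\Lambda)/n\asymp H(\Lambda)/n$. For the second claim, note that $\rho_{n,\A^{con}}=\rho(\Sigma^{-1/2}T_n)$, and that $\Sigma^{-1/2}T_n$ lies in a translate of $n^{-1/2}\Sigma^{-1/2}\Lambda$.\hfill$\square$

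\section{Discrete Gaussian Sums}\label{sec:sum}

In this section we show that iid summands attain the threshold on every sufficiently fine lattice. Let $\Lambda^*=\{y:\langle x,y\rangle\in\mathbb Z\text{ for all }x\in\Lambda\}$ be the dual lattice. Our assumption is the smoothing condition of \citet{mr}, in the form
\begin{equation}\label{eq:fine}
\theta:=\sum_{y\in\Lambda^*\setminus\{0\}}e^{-\pi^2\|y\|^2}\le n^{-2},\qquad n\ge2.
\end{equation}

Condition \eqref{eq:fine} holds whenever $\ell_d\le c/(\log(2d)\sqrt{\log n})$. Indeed, a primitive sublattice $M\subset\Lambda^*$ of rank $k$ has covolume $\det(\Lambda\cap M^\perp)/\det\Lambda\ge\ell_d^{-k}$. Thus all sublattices of $\ell_d\Lambda^*$ have covolume at least one. For any lattice with this property, the reverse Minkowski theorem of \citet{rs} states that $\sum_{y\ne0}e^{-\pi t^2\|y\|^2}\le1/2$ with $t=10(\log d+2)$. Raising this inequality to the power $r=\pi/(t\ell_d)^2\ge1$ gives $\theta\le2^{-r}$, which is at most $n^{-2}$ for small enough $c$.

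\begin{theorem}\label{thm:sum}
Assume \eqref{eq:fine}. Let $X_1,\dots,X_n$ be iid with $\PP(X_1=x)$ proportional to $e^{-\|x\|^2/2}$ for $x\in\Lambda$. Then the following hold.
\begin{enumerate}
\item[(a)] $\E X_1=0$, the eigenvalues of $\Sigma$ lie in $[1-2n^{-2},1]$, and $\E\langle X_1,u\rangle^4\le16$ for every unit vector $u$.
\item[(b)] $c\min\{1,H(\Lambda)/n\}\le\rho_{n,\A^{con}}\le C\big(\sqrt{H(\Lambda)/n}+1/n\big)$.
\item[(c)] If $d\ge3$, then $\rho_{n,\A^{hs}}\le\rho_{n,\A^{ball}}\le Cn^{-1/3}$.
\end{enumerate}
In particular, these sums satisfy the CLT over $\A^{con}$ if and only if $H(\Lambda)=o(n)$.
\end{theorem}

Proof: Let $\varphi_v$ be the density of $N(0,vI_d)$. Poisson summation gives
\[
p_v(u):=\det\Lambda\sum_{x\in\Lambda}\varphi_v(x-u)=\sum_{y\in\Lambda^*}e^{-2\pi^2v\|y\|^2}\cos(2\pi\langle y,u\rangle).
\]
Hence $p_v\le p_v(0)$, and $|p_v-1|\le\theta$ for $v\ge1/2$.

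We begin with (a). The vector $X_1$ is symmetric, and
\[
\E e^{\langle X_1,u\rangle}=e^{\|u\|^2/2}p_1(u)/p_1(0)\le e^{\|u\|^2/2}.
\]
So $\PP(|\langle X_1,u\rangle|>t)\le2e^{-t^2/2}$ for unit $u$, which gives the fourth moment bound. Differentiating the identity twice at $u=0$, we find
\[
I_d-\Sigma=\frac{4\pi^2}{p_1(0)}\sum_{y\in\Lambda^*}yy^\top e^{-2\pi^2\|y\|^2}.
\]
This matrix is positive semidefinite. Since $xe^{-x}\le1/e$, its trace is at most $2\theta\le1/2$. This proves (a).

If $\sigma_j$ are the eigenvalues of $\Sigma$, the relative entropy of $N(0,\Sigma)$ with respect to $\gamma_d$ is
\[
\tfrac12\sum_j(\sigma_j-1-\log\sigma_j)\le\tfrac12\sum_j(1-\sigma_j)^2\le2\theta^2.
\]
By Pinsker's inequality, the two laws are within $\theta$ in total variation. For the upper bounds in (b) and (c), it is therefore enough to compare $T_n$ with $Z$. The lower bound in (b) follows from Corollary \ref{cor:main} and Theorem \ref{thm:slopes}, since $\tau(\Sigma^{-1/2}\Lambda)\ge\tau(\Lambda)$ by \eqref{eq:scale}.

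Next we find the law of $T_n$ by the standard convolution argument for discrete Gaussians (cf. \citealp{peikert}). We use
\begin{equation}\label{eq:product}
\varphi_v(z)\,\varphi_w(x-z)=\varphi_{v+w}(x)\,\varphi_{vw/(v+w)}\Big(z-\frac{vx}{v+w}\Big).
\end{equation}
For $x\in\Lambda$, write $\PP(X_1+\dots+X_k=x)=r_k(x)\det\Lambda\,\varphi_k(x)$, so that $r_1=1/p_1(0)$. By \eqref{eq:product} with $v=k$ and $w=1$, the number $r_{k+1}(x)$ is a weighted average of values of $r_k$, multiplied by $p_{k/(k+1)}(kx/(k+1))/p_1(0)$. Hence $(1-2\theta)^n\le r_n\le(1+\theta)^n$, and so $|r_n-1|\le2/n$. Put $\Gamma=n^{-1/2}\Lambda$, and let $\nu$ give mass $\det\Gamma\,\varphi_1(x)$ to each $x\in\Gamma$. We have shown that
\begin{equation}\label{eq:local}
|\PP(T_n=x)-\nu(\{x\})|\le\frac2n\,\nu(\{x\}),\qquad x\in\Gamma.
\end{equation}
Also $\int e_y\,d\nu=p_n(\sqrt n\,y)$, so Lemma \ref{lem:tv} applies to $\nu$ with $\epsilon=n^{-2}$.

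Let $W$ be the vector \eqref{eq:W} built for the lattice $\Gamma$ and $a=0$, and let $V$ now denote the cell of $\Gamma$. Let $Y$ be the sum of two independent uniform vectors on $V$. Since $V$ has volume $\det\Gamma$, for $x\in\Gamma$ we have
\[
\PP(W=x)=\PP(Z+U_1\in x-V)=\det\Gamma\ \E\varphi_1(x-Y)=\nu(\{x\})\,\E e_Y(x).
\]
The covariance of $Y$ has Hilbert--Schmidt norm $2\tau(\Lambda)/n$. By Lemma \ref{lem:tv} and \eqref{eq:local}, the laws of $W$ and $T_n$ are within $C(\tau(\Lambda)+1)/n$ in total variation. Theorems \ref{thm:upper} and \ref{thm:slopes} now give the upper bound in (b) when $\tau(\Lambda)\le n$. Otherwise that bound is trivial.

It remains to prove (c). Its first inequality holds because half spaces are limits of balls; see \citet[Section 3]{cd}. Let $G\sim N(0,I_d)$ be independent of $T_n$ and $Z$. By \eqref{eq:product},
\[
(\nu*\varphi_{1/n})(x)=\varphi_{1+1/n}(x)\,p_{n/(n+1)}\Big(\frac{n^{3/2}x}{n+1}\Big).
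\]
Together with \eqref{eq:local}, this shows that $T_n+n^{-1/2}G$ and $Z+n^{-1/2}G$ are within $C/n$ in total variation. Fix a center $b\in\R^d$, and put $s^2=d+\|b\|^2$. For $X\in\{T_n,Z\}$, write
\[
\|X+n^{-1/2}G-b\|^2=\|X-b\|^2+\frac dn+R_X,\qquad R_X=\frac{2\langle X-b,G\rangle}{\sqrt n}+\frac{\|G\|^2-d}n.
\]
Here $\E R_X^2\le6s^2/n$, and the shift $d/n$ is the same for both choices of $X$. Let $F$ be the distribution function of $\|Z-b\|^2$. For all $t\in\R$ and $u>0$, Chebyshev's inequality gives
\begin{equation}\label{eq:ball}
\big|\PP(\|T_n-b\|^2\le t)-F(t)\big|\le F(t+2u)-F(t-2u)+\frac{12s^2}{nu^2}+\frac Cn.
\end{equation}
The characteristic function of $\|Z-b\|^2$ at $\omega$ has modulus
\[
(1+4\omega^2)^{-d/4}\exp\big(-2\omega^2\|b\|^2/(1+4\omega^2)\big).
\]
For $d\ge3$, the first factor has integral at most $C/\sqrt d$. Splitting at $|\omega|=1$ shows that the product also has integral at most $C/\|b\|$. Hence $F$ has a density bounded by $C/s$. Taking $u=sn^{-1/3}$ in \eqref{eq:ball} proves (c).\hfill$\square$

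\section{Discussions}\label{sec:dis}

We first return to the examples of \citet{cd}. The summands in their Theorem 4.1 have identity covariance and lie in $h\mathbb Z^d$ with $h\asymp d^{3/2}$. Since $H(h\mathbb Z^d)=h^2\sqrt d$, Corollary \ref{cor:main} shows that these same summands require $d=o(n^{2/7})$, in place of $d=o(n^{2/5})$. In their Proposition 5.1 one has $h^2\asymp d^{3+l/2}$, and the condition $d=o(n^{2/(5+l)})$ improves to $d=o(n^{2/(7+l)})$. By \eqref{eq:shell} and \eqref{eq:main}, every convex shell that avoids a translate of $n^{-1/2}\Lambda$ has Gaussian measure at most $C\sqrt{H(\Lambda)/n}$. So no other choice of empty shell can improve these exponents.

For a general lattice, the arithmetic--geometric mean inequality gives
\[
H(\Lambda)\ge\sqrt d\,(\det\Lambda)^{2/d},
\]
with equality exactly for multiples of stable lattices. Thus, when $\Sigma=I_d$, the CLT over convex sets requires $d=o(n^2)$ on every lattice of covolume at least one, however many moments of the summands agree with the Gaussian ones. The covolume alone does not determine the threshold. For $\Lambda=\prod_{j\le d}j^{-\alpha}\mathbb Z$, the infimum in \eqref{eq:main} tends to zero if and only if
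\[
d=o(n^{2/(1-4\alpha)})\quad\text{when }0\le\alpha<\tfrac14,\qquad\log d=o(n^2)\quad\text{when }\alpha=\tfrac14.
\]
For $\alpha>1/4$ it always tends to zero. At $\alpha=1/4$ the quantity $\sqrt d\,(\det\Lambda)^{2/d}$ stays bounded, so the obstruction there accumulates over many scales.

Theorem \ref{thm:sum} also separates convex sets from balls. Take $\Lambda=h\mathbb Z^d$ with $h^{-2}=\log(nd)$, $n\ge2$ and $d\ge3$. Then $\theta\le(1+3(nd)^{-9})^d-1\le n^{-2}$. The discrete Gaussian sums satisfy the CLT over balls for every growth rate of $d$, and over convex sets if and only if $d=o(n^2\log^2n)$.

Two points are left open. First, \eqref{eq:main} decides when the distance tends to zero, but it does not give its exact order. The upper bound has the right order for $d=1$ and $H(\Lambda)\le n$, as the lattice gap nearest the origin shows. Second, we have shown that iid summands attain the threshold only under \eqref{eq:fine}. We do not know the answer to the following question.
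\begin{quote}
``Suppose that $\ell_d$ is at most a small absolute constant and that $H(\Lambda)=o(n)$. Must $\Lambda$ carry an isotropic law whose iid sums satisfy the CLT over convex sets?''
\end{quote}

\end{document}
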